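\documentclass{easychair}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\obar}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pfp}{p_{\mathrm{fp}}}
\newcommand{\pint}{p_{\mathrm{int}}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\wid}{\mathit{wd}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\real}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Unavoidable Cancellation in Weighted Model Counting\\ with d-DNNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{Unavoidable Cancellation in Weighted Model Counting}

\begin{document}
\maketitle

\begin{abstract}
Weighted model counters typically compile their input into a d-DNNF formula and evaluate it with sums and products. Experiments indicate that this evaluation loses few bits to rounding, even when the weights have random signs. We ask whether every Boolean function has \emph{some} d-DNNF formula for which that is true.

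The answer is no. Draw the weights of the $n$ variables independently from a sign-symmetric distribution satisfying a mild density condition, and let $f_n$ state that the number of true variables is $0$ or $2$ modulo $8$. With high probability, every d-DNNF formula for $f_n$, of any size, needs $(\gamma/2-o(1))\,n$ fraction bits to guarantee one correct digit in the standard model of rounding, and $(\gamma-o(1))\,n$ bits to certify one with interval arithmetic. The constant $\gamma>0$ is explicit, and is about $0.132$ for uniform weights. Formulas of linear size attain both bounds.

Under the same weights, a second function needs $\Omega(n)$ bits in every d-DNNF formula, but only $O(\log n)$ bits when one negation is allowed at the root. On the positive side, a CNF formula of primal treewidth $k$, with random weights on all of its variables, can be compiled so that $O(k+\log n)$ guard bits suffice in the standard model, with high probability.
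\end{abstract}

\section{Introduction}

A weighted model counter usually works in two stages. A knowledge compiler converts the input into deterministic decomposable negation normal form (d-DNNF)~\cite{darwiche}, and an evaluator then treats conjunctions as products and disjunctions as sums. The cost of the second stage depends on the size of the compiled formula and on the number of bits carried through each operation. The smallest possible size of a formula for a given function has been studied at length. This paper studies the smallest possible number of bits.

Bryant~\cite{bryant} proved that, with nonnegative weights, evaluating a decision-DNNF formula over $n$ variables loses only $\log_2 n+O(1)$ bits. For weights of both signs he gave a formula that loses $\Theta(n)$ bits, but it relies on two weights that sum to exactly zero. His benchmarks lost little when the weights had random signs and uniformly or exponentially distributed magnitudes: a 128-bit fraction always delivered at least 30 digits. He attributed this to the distributions, which seldom produce large values that nearly cancel.

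These observations suggest that severe cancellation requires either contrived weights or a poor choice of formula. We therefore ask: \emph{given random signed weights, does every Boolean function have a d-DNNF formula that can be evaluated accurately with few bits?} We place no limit on the size of the formula, and we let the compiler see the weights.

We show that even such a compiler fails on a simple function. Let
\begin{equation}
f_n(x_1,\ldots,x_n)=1 \quad\Longleftrightarrow\quad x_1+\cdots+x_n\equiv 0\ \text{or}\ 2 \pmod 8. \label{eqn:f}
\end{equation}
This function has an ordered binary decision diagram of width eight. Under random signed weights, its count is well conditioned with high probability. Yet every d-DNNF formula for it requires a number of bits linear in $n$. We determine the optimal leading coefficient, both for the standard model of rounding, in which each operation commits an arbitrary small relative error, and for interval arithmetic. For formulas of subexponential size that are fixed before the weights are drawn, the floating-point bound also holds when the rounding errors are independent and uniform.

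The proof shows that any formula for a suitable modular constraint implicitly keeps track of carries. Rounding errors placed at the carries expose the weighted count of a single residue class, which can be exponentially larger than the count being sought.

The same method separates d-DNNF from representations that allow internal negation, such as partitioned-operation graphs~\cite{pog}. Negation is evaluated by subtraction, and so one would expect it to cause cancellation. We give a function for which a single negation instead reduces the required precision from $\Omega(n)$ to $O(\log n)$ bits. Finally, we identify a structural condition, small treewidth, under which random weights are provably benign. Table~\ref{tab:results} summarizes the results.

\begin{table}
\caption{Fraction bits required for any fixed number of correct digits. The bounds hold with high probability for the random signed weights defined in Section~\ref{sect:weights}.}
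\label{tab:results}
\centering
\begin{tabular}{llll}
\toprule
Function & Representation & Standard model & Intervals\\
\midrule
$f_n$ & best d-DNNF & $(\gamma/2+o(1))\,n$ & $(\gamma+o(1))\,n$\\
$\Eq_n$ (Section~\ref{sect:negation}) & any d-DNNF & $\Omega(n)$ & $\Omega(n)$\\
$\Eq_n$ & d-DNNF plus one negation & $O(\log n)$ & $O(\log n)$\\
CNF of treewidth $k$ & best d-DNNF & $O(k+\log n)$ & not analyzed\\
\bottomrule
\end{tabular}
\end{table}

Earlier error analyses for compiled representations give upper bounds for a given circuit or algorithm. This includes work on arithmetic circuits with nonnegative inputs~\cite{bryant,problp}, on decision diagrams~\cite{brand}, and on tensor networks~\cite{zhang}. Statements about the accuracy of a whole class of algorithms go back at least to Miller~\cite{miller}. The closest such work is that of Demmel, Dumitriu, and Holtz~\cite{demmel}, who give conditions under which no algorithm evaluates a polynomial accurately at \emph{all} inputs in the standard model. Their obstruction arises near the zeros of the polynomial, whereas ours occurs at typical, well-conditioned inputs. Negation is known to reduce \emph{size} exponentially, for arithmetic circuits by Valiant~\cite{valiant} and for d-DNNF by Arenas, Broadrick, Liew, and Van den Broeck~\cite{arenas}. Our functions and their complements all have formulas of linear size, so size bounds say nothing about them. We know of no previous precision lower bound for random weights that covers every d-DNNF formula for a function.

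Sections~\ref{sect:formulas} and~\ref{sect:errors} define the formulas, the error models, and the weights. Section~\ref{sect:counters} analyzes modular counters. Section~\ref{sect:lower} proves the lower bounds and shows that they are tight for $f_n$. Sections~\ref{sect:negation} and~\ref{sect:treewidth} cover negation and treewidth, and Section~\ref{sect:conclusion} lists what remains open.

\section{Boolean Formulas and Proof Trees}
\label{sect:formulas}

A \emph{formula} over variables $X$ is a rooted directed acyclic graph whose leaves are literals and whose other nodes are binary conjunctions and disjunctions. Its \emph{size} $s$ is the number of nodes. It is \emph{decomposable} if the arguments of each conjunction have no variable in common, and \emph{deterministic} if the arguments of each disjunction have no model in common. A d-DNNF formula has both properties. A formula is \emph{smooth} if it mentions every variable and the two arguments of each disjunction mention the same variables.

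Given literal weights $w(x)$ and $w(\obar{x})$, the weighted count $w(f)$ of a function $f$ is the sum, over its models, of the products of their literal weights. To compute it from a d-DNNF formula $\phi$ for $f$, one gives the literals $x$ and $\obar{x}$ the values
\[
a_x=w(x)/\nu(x), \qquad b_x=w(\obar{x})/\nu(x),
\]
where the scale factor $\nu(x)$ is either $1$ or $w(x)+w(\obar{x})$. One then obtains a value $W(g)$ for every node $g$ by multiplying at conjunctions and adding at disjunctions. We consider any formula and scale factors for which this yields $W(\phi)=w(f)/\prod_x\nu(x)$. That covers smoothing, rescaling, and the mixtures of the two described in~\cite{bryant}, with smoothing terms regarded as part of $\phi$. We ignore the final multiplication by $\prod_x\nu(x)$, which involves no cancellation.

A \emph{proof tree} of a node, also called a parse tree~\cite{jerrum}, is obtained by descending to both arguments of each conjunction and to one argument of each disjunction. In a decomposable formula no node occurs twice in a proof tree $T$. The leaves of $T$ form a partial assignment, all of whose extensions are models. In a d-DNNF formula, each model extends exactly one proof tree. Writing $W(T)$ for the product of the leaf values, we have $W(g)=\sum_T W(T)$, summed over the proof trees of $g$.

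\section{Rounding Errors and Random Weights}
\label{sect:errors}

\subsection{Error Models}

We use floating-point numbers with $p$-bit fractions and unbounded exponents, and we let $\eps=2^{-p}$. The target precision is a fixed number $D\geq1$ of decimal digits.

In the \emph{standard model}~\cite{demmel,higham}, the result at each node $g$, including each literal, is multiplied by a factor $1+\delta_g$ with $|\delta_g|\leq\eps$. This is the model behind the guarantee for nonnegative weights in~\cite{bryant}. The computed value is
\begin{equation}
\hat W(\phi)=\sum_T W(T)\prod_{g\in T}(1+\delta_g). \label{eqn:computed}
\end{equation}
Let $\pfp(\phi)$ be the least $p$ for which $|\hat W(\phi)-W(\phi)|\leq10^{-D}|W(\phi)|$ for all permitted errors.

In \emph{interval evaluation}, each literal receives the smallest interval with $p$-bit endpoints that contains its value. Each operation returns the smallest such interval containing all sums or products of points from its argument intervals. Let $\pint(\phi)$ be the least $p$ for which the final interval excludes zero and has width at most $10^{-D}$ times the magnitude of each endpoint. Both $\pfp$ and $\pint$ depend on the weights.

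For upper bounds we can treat the two models together. The \emph{radius} of a node $g$ is the largest distance from $W(g)$ to a value it can take in the standard model or to a point of its interval. In either model, rounding moves a number $v$ by at most $2\eps|v|$.

\subsection{Random Signed Weights}
\label{sect:weights}

We say that the weights are \emph{random signed weights} when the pairs $(w(x),w(\obar{x}))$ are drawn independently from one fixed distribution on the plane such that:
\begin{enumerate}
\item the distribution has a density, and the polar angle of the pair has a bounded density;
\item negating the first coordinate leaves the distribution unchanged.
\end{enumerate}
Examples include independent weights that are uniform on $[-1,1]$, Gaussian, or randomly signed with magnitudes log-uniform on a bounded range. The first is the continuous form of the \textsf{Uniform$\pm$} assignments in~\cite{bryant}. Constants may depend on the distribution and on $D$. The phrase \emph{with high probability} means with probability tending to $1$ as $n\to\infty$.

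Many quantities below are unaffected when both weights of a variable are multiplied by the same number. In such cases we may assume \emph{unit scaling}, meaning that each pair is divided by its length, so that $a_x^2+b_x^2=1$. The first condition then gives a constant $K$ such that, for all unit vectors $(y,z)$ and all $\eta>0$,
\begin{equation}
\Pr\bigl[\,|y\,a_x+z\,b_x|\leq\eta\,\bigr]\leq K\eta. \label{eqn:spread}
\end{equation}
We need an elementary small-ball estimate, in the spirit of~\cite{carbery}.

\begin{lemma}\label{lemma:smallball}
Assume random signed weights with unit scaling. Let $F=\sum_\sigma F_\sigma\prod_{\ell\in\sigma}W(\ell)$, where $\sigma$ ranges over the assignments to $k$ variables and the $F_\sigma$ are real constants. If $F_\sigma\neq0$, then $\Pr[\,|F|\leq\eta\,|F_\sigma|\,]\leq(1+K)^k\sqrt{\eta}$ for all $\eta>0$.
\end{lemma}

To prove this, note that (\ref{eqn:spread}) gives $\E|y a_x+z b_x|^{-1/2}\leq1+\int_1^\infty Kt^{-2}\,dt=1+K$. Write $F=a_xF_1+b_xF_0$ and condition on the other variables. We obtain $\E|F|^{-1/2}\leq(1+K)\,\E|F_j|^{-1/2}$ for each $j\in\{0,1\}$. Following $\sigma$ through all $k$ variables gives $\E|F|^{-1/2}\leq(1+K)^k|F_\sigma|^{-1/2}$, and Markov's inequality completes the proof.

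The case $k=1$ shows that the count of every satisfiable function is well conditioned. With high probability, all $2n$ literals satisfy $|w(\ell)\,\partial w(f)/\partial w(\ell)|\leq n^4|w(f)|$. The losses established below therefore come from the evaluation and not from sensitivity to the weights.

\section{Modular Counters}
\label{sect:counters}

Throughout this section the weights are random signed weights and $q\in\{3,5,7,8\}$. For a set $I$ of variables and $r\in\Z_q$, let $u_r(I)$ be the total value of the assignments to $I$ in which the number of true variables is $r$ modulo $q$. For $\Omega\subseteq\Z_q$, let $u_\Omega=\sum_{r\in\Omega}u_r$.

\subsection{Magnitudes of the Counts}

For each $q$th root of unity $\omega$, define $Z_\omega(I)=\prod_{x\in I}(b_x+\omega a_x)$ and $\hat\Omega(\omega)=\sum_{r\in\Omega}\omega^{-r}$. Fourier inversion gives
\begin{equation}
u_\Omega(I)=\frac1q\sum_\omega\hat\Omega(\omega)\,Z_\omega(I). \label{eqn:fourier}
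\end{equation}
With unit scaling, $|b+\omega a|^2=1+2ab\real\omega$. Averaging over the sign of $a$ shows that $\E\log_2|b+\omega a|=\lambda(|\real\omega|)$, where
\[
\lambda(t)=\tfrac14\,\E\log_2\bigl(1-4a^2b^2t^2\bigr).
\]
This function is finite on $[0,1]$ by (\ref{eqn:spread}). It is strictly decreasing, and $\lambda(0)=0$. By the law of large numbers, for $|I|=n$ and unit scaling we have, with high probability,
\begin{equation}
|Z_\omega(I)|=2^{\lambda(|\real\omega|)\,n+o(n)}. \label{eqn:lln}
\end{equation}
The roots nearest the imaginary axis thus give the largest products. The next lemma shows that the largest term present in (\ref{eqn:fourier}) determines the magnitude of the sum.

\begin{lemma}\label{lemma:magnitude}
Let $\Omega\neq\emptyset$ and $|I|=n$, and let $M$ be the maximum of $|Z_\omega(I)|$ over the roots with $\hat\Omega(\omega)\neq0$. There is a constant $c_0>0$ such that, with high probability, $c_0\,n^{-2}M\leq|u_\Omega(I)|\leq qM$.
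\end{lemma}

The upper bound follows from (\ref{eqn:fourier}). For the lower bound, use unit scaling and obtain $I'$ by removing $q-1$ variables from $I$. As a form in the removed variables, $u_\Omega(I)$ has all of the numbers $u_{\Omega-j}(I')$, for $0\leq j<q$, among its coefficients. These satisfy
\[
\sum_j\omega^{-j}u_{\Omega-j}(I')=\hat\Omega(\omega)Z_\omega(I').
\]
Since $|Z_\omega(I)|\leq2^{q/2}|Z_\omega(I')|$, one of the coefficients has magnitude at least $c_0M$. Condition on the weights in $I'$ and apply Lemma~\ref{lemma:smallball} to the largest coefficient, with $\eta=n^{-2}$.

For $q=8$ and $\Omega=\{0,2\}$, the coefficient $\hat\Omega(\omega)=1+\omega^{-2}$ vanishes exactly at $\omega=\pm i$. The two largest products are therefore present in $u_0$ but absent from $u_0+u_2$. Define
\begin{equation}
\gamma=-\lambda(1/\sqrt2)=\frac14\,\E\log_2\frac{\bigl(w(x)^2+w(\obar{x})^2\bigr)^2}{w(x)^4+w(\obar{x})^4}>0. \label{eqn:gamma}
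\end{equation}
For $n$ variables and unit scaling, Lemma~\ref{lemma:magnitude} and (\ref{eqn:lln}) give, with high probability,
\begin{equation}
|u_0|=2^{o(n)},\qquad |u_0+u_2|=2^{-\gamma n+o(n)}. \label{eqn:gap}
\end{equation}

\subsection{Evaluating a Balanced Counter}

Define formulas $\kappa_r(I)$ with values $u_r(I)$ as follows. For one variable, let $\kappa_0=\obar{x}$ and $\kappa_1=x$. Otherwise split $I$ into halves $I_1$ and $I_2$, and let
\[
\kappa_r(I)=\bigvee_{j\in\Z_q}\kappa_j(I_1)\land\kappa_{r-j}(I_2),
\]
omitting unsatisfiable terms. These are smooth d-DNNF formulas over $I$, of total size $O(|I|)$.

Let $\omega_*$ be a $q$th root of unity that minimizes $|\real\omega|$. For our moduli it is not real, and it is unique up to conjugation. Let $H(I)=|Z_{\omega_*}(I)|$.

\begin{lemma}\label{lemma:counter}
There is a constant $C$ such that the following holds with high probability when $|I|=n$. For every $\eps\leq n^{-C}$ and every scaling of the pairs, each $\kappa_r(I)$ has radius at most $\eps\,n^C H(I)$.
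\end{lemma}

For the proof, let $Y(I)=\max_\omega|Z_\omega(I)|/H(I)\geq1$, so that $|u_r(I)|\leq Y(I)H(I)$. Use subscripts $1$ and $2$ for quantities belonging to the two halves. For a large constant $A$, define $B(I)=A$ when $|I|=1$, and otherwise
\[
B(I)=A\,(Y_1B_2+Y_2B_1+Y_1Y_2).
\]
Neither $Y$ nor $B$ depends on the scaling. We show by induction that the radii are at most $\eps B(I)H(I)$ whenever $\eps B(I)\leq1$.
\begin{enumerate}
\item For a single variable this follows from $|b+\omega_*a|^2\geq(1-|\real\omega_*|)(a^2+b^2)$.
\item Otherwise $\eps B_1,\eps B_2\leq1$, so the hypothesis applies to both halves. Before rounding, each product lies within $2\eps(Y_1B_2+Y_2B_1)H(I)$ of its exact value and has magnitude at most $4Y_1Y_2H(I)$. There are at most $q$ products and fewer than $2q$ roundings, each contributing $O(\eps Y_1Y_2H(I))$. The claim follows when $A$ is large enough in terms of $q$.
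\end{enumerate}
It remains to bound $B(I)$. For $\omega\notin\{\omega_*,\obar{\omega_*}\}$, the logarithm of $|b+\omega a|/|b+\omega_*a|$ is bounded above and has negative mean. Hence there is a $\theta\in(0,1]$ for which the $\theta$th moment of each of these ratios is at most $1$. It follows that $\E\,Y(I)^\theta\leq q$ for every $I$. The two halves are independent, and so
\[
\E\,B(I)^\theta\leq A^\theta\bigl(q\,\E B_1^\theta+q\,\E B_2^\theta+q^2\bigr).
\]
The recursion has depth $\lceil\log_2n\rceil$, giving $\E\,B(I)^\theta\leq n^{O(1)}$. Markov's inequality completes the proof.

\section{Lower Bounds for All Formulas}
\label{sect:lower}

Equation~\ref{eqn:gap} shows that the formula $\kappa_0\lor\kappa_2$ for $f_n$ ends with a severe cancellation. Other formulas for $f_n$ need not have any node with value $u_0$. We show that rounding errors expose $u_0$ in all of them.

\subsection{Residues and Carries}

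Fix a modulus $m$ and an increment $\inc(x)\in\{0,\ldots,m-1\}$ for each variable. The \emph{residue} of an assignment or proof tree is the sum, modulo $m$, of the increments of its positive literals. Let $R(g)$ be the set of residues of the proof trees of node $g$, and let $W_r(g)$ be the total value of those with residue $r$. Then
\[
R(g_1\lor g_2)=R(g_1)\cup R(g_2),\qquad R(g_1\land g_2)=R(g_1)+R(g_2).
\]

Call $\Omega\subseteq\Z_m$ \emph{coset-free} if it contains no coset of a nontrivial subgroup. For example, $\{0,2\}\subseteq\Z_8$ is coset-free. Call a decomposable formula $\phi$ \emph{confined} to $\Omega$ if $R(\phi)\subseteq\Omega$. In that case every $R(g)$ has a translate inside $\Omega$. When $\Omega$ is coset-free, it follows that no nonzero translation fixes $R(g)$. Kneser's theorem~\cite{kneser} states that finite nonempty subsets $A$ and $B$ of an abelian group satisfy $|A+B|\geq|A|+|B|-1$ whenever no nonzero translation fixes $A+B$. Thus
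\begin{equation}
|R(g_1\land g_2)|\geq|R(g_1)|+|R(g_2)|-1. \label{eqn:kneser}
\end{equation}

\begin{lemma}\label{lemma:carry}
Let $\phi$ be confined to a coset-free set $\Omega\subseteq\Z_m$. Its nodes can be labeled with integers $c(g)$, where $|c(g)|\leq m$, so that for every proof tree $T$ of $\phi$ the sum $L(T)=\sum_{g\in T}c(g)$ is congruent to the residue of $T$ and satisfies $|L(T)|\leq2m|\Omega|$. For $\Omega=\{0,2\}\subseteq\Z_8$, the labels can be chosen so that $L(T)\in\{-6,0,2\}$.
\end{lemma}

To construct the labels, choose a base point $\rho(g)\in R(g)$ for each node, regarded as an integer between $0$ and $m-1$. We require that $R(g')=R(g)+t$ imply $\rho(g')\equiv\rho(g)+t$. This can be arranged by choosing a point in one set from each translation class, because no nonzero translation fixes any of the sets. Give a positive literal $x$ the label $\inc(x)$, and give negative literals and disjunctions the label $0$. Label a conjunction with its carry:
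\[
c(g_1\land g_2)=\begin{cases}-m&\text{if }\rho(g_1)+\rho(g_2)\geq m,\\ 0&\text{otherwise.}\end{cases}
\]
The congruence is immediate. Let $\beta(g)=\max(0,\,2|R(g)|-3)$. We show by induction that every proof tree $T$ of $g$ satisfies $|L(T)-\rho(g)|\leq m\,\beta(g)$.
\begin{enumerate}
\item For a literal, $L(T)=\rho(g)$.
\item For a disjunction, suppose $T$ descends to $g_1$.
\begin{enumerate}
\item If $R(g_1)=R(g)$, then $\rho$ and $\beta$ are unchanged.
\item Otherwise $\beta(g)\geq\beta(g_1)+1$, while $|\rho(g_1)-\rho(g)|<m$.
\end{enumerate}
\item For a conjunction with subtrees $T_1$ and $T_2$, let $\rho'=\rho(g_1)+\rho(g_2)+c(g)$. Then $0\leq\rho'<m$, and $L(T)-\rho'$ is the sum of the two differences $L(T_j)-\rho(g_j)$.
\begin{enumerate}
\item If one set, say $R(g_2)$, is a singleton, then $L(T_2)=\rho(g_2)$ and $R(g)=R(g_1)+\rho(g_2)$. Hence $\rho(g)=\rho'$ and $\beta(g)=\beta(g_1)$, and the difference is unchanged.
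\item Otherwise (\ref{eqn:kneser}) gives $\beta(g)\geq\beta(g_1)+\beta(g_2)+1$, while $|\rho'-\rho(g)|<m$.
\end{enumerate}
\end{enumerate}
At the root this gives $|L(T)|\leq2m|\Omega|$.

When $\Omega=\{0,2\}\subseteq\Z_8$, each $R(g)$ is a singleton or has the form $\{r,r+2\}$, and in the latter case we take $r$ as base point. Case 3(b) cannot occur. The difference $L(T)-\rho(g)$ changes only in case 2(b), where $R(g_1)$ is a singleton and the difference becomes $0$, $2$, or $-6$. At the root, either $R(\phi)=\{0,2\}$ and $\rho(\phi)=0$, or $R(\phi)$ is a singleton and $L(T)=\rho(\phi)\in\{0,2\}$. This proves the lemma.

\subsection{Floating-Point Evaluation}

The range of $L$ in Lemma~\ref{lemma:carry} depends on neither the number of variables nor the size of the formula. We can exploit this through interpolation.

Fix a set $J$ of $d+1$ integers. There is a constant $c_1>0$ such that, for every real $G(z)=\sum_{j\in J}P_jz^j$ and all points $z_0,\ldots,z_d\in[1,2]$ at mutual distances of at least $\tau$,
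\begin{equation}
\max_k|G(z_k)|\;\geq\;c_1\,\tau^d\sum_{j\in J}|P_j|. \label{eqn:interpolate}
\end{equation}
To see this, consider the linear map from the coefficients to the divided differences $G[z_0]$, $G[z_0,z_1]$, \ldots, $G[z_0,\ldots,z_d]$. It depends continuously on $(z_0,\ldots,z_d)\in[1,2]^{d+1}$, including where points coincide. It is always injective, since by Descartes' rule of signs a nonzero $G$ has at most $d$ positive zeros, counted with multiplicity. By compactness its inverse is uniformly bounded. Finally, each divided difference has magnitude at most $(d+1)\tau^{-d}\max_k|G(z_k)|$.

\begin{lemma}\label{lemma:fp}
For each coset-free $\Omega\subseteq\Z_m$ there are constants $d$ and $c_2>0$ with the following property. For every formula $\phi$ confined to $\Omega$, all literal values, and every $p\geq1$, some errors permitted by the standard model give $|\hat W(\phi)|\geq c_2\,\eps^d\,|W_0(\phi)|$. For $\Omega=\{0,2\}\subseteq\Z_8$ we can take $d=2$.
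\end{lemma}

For the proof, let $J$ be the set of values that Lemma~\ref{lemma:carry} allows for $L$, and let $d=|J|-1$. Let $P_j$ be the total value of the proof trees with $L(T)=j$. Choose the errors so that $1+\delta_g=z^{c(g)}$, which is permitted whenever $1\leq z\leq1+\eps/(2m)$. By (\ref{eqn:computed}), the computed value is $\sum_jP_jz^j$. Apply (\ref{eqn:interpolate}) to the points $z_k=1+k\eps/(2md)$. The lemma follows because $W_0(\phi)$ is the sum of the $P_j$ with $j\equiv0\pmod m$.

\subsection{Interval Evaluation}

Let $\wid(g)$ denote the width of the interval computed at node $g$.

\begin{lemma}\label{lemma:interval}
Let $\phi$ be confined to a coset-free set $\Omega$ with $|\Omega|\geq2$, and suppose that no literal value is a $p$-bit floating-point number. Then $\wid(\phi)\geq2\,(\eps/2)^{|\Omega|-1}\,|W_0(\phi)|$.
\end{lemma}

Let $N(g)=\sum_r|W_r(g)|$ and $e(g)=\max(1,|R(g)|-1)$. We prove the stronger statement $\wid(g)\geq2(\eps/2)^{e(g)}N(g)$ by induction.
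\begin{enumerate}
\item A literal value $v$ lies strictly between two adjacent floating-point numbers, which are at least $\eps|v|$ apart.
\item For a disjunction, $\wid(g)\geq\wid(g_1)+\wid(g_2)$, while $N(g)\leq N(g_1)+N(g_2)$ and $e(g)\geq e(g_1),e(g_2)$.
\item For a conjunction in which one set, say $R(g_2)$, is a singleton, we have $N(g)=|W(g_2)|\,N(g_1)$ and $e(g)=e(g_1)$. The interval of $g_2$ contains $W(g_2)$, and so $\wid(g)\geq|W(g_2)|\,\wid(g_1)$.
\item For any other conjunction, the interval of $g_2$ contains a point of magnitude at least $\wid(g_2)/2$, and so $\wid(g)\geq\wid(g_1)\,\wid(g_2)/2$. We also have $N(g)\leq N(g_1)N(g_2)$, and (\ref{eqn:kneser}) gives $e(g)\geq e(g_1)+e(g_2)$.
\end{enumerate}

\subsection{The Optimal Precision}

We can now combine these lemmas with the analysis of counters.

\begin{theorem}\label{thm:main}
Assume random signed weights, let $f_n$ and $\gamma$ be given by (\ref{eqn:f}) and (\ref{eqn:gamma}), and fix $\zeta>0$. With high probability:
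\begin{enumerate}
\item Every d-DNNF formula $\phi$ for $f_n$, of any size and even one chosen after the weights are drawn, satisfies
\[
\pfp(\phi)\geq(\gamma/2-\zeta)\,n\qquad\text{and}\qquad\pint(\phi)\geq(\gamma-\zeta)\,n.
\]
\item There are d-DNNF formulas $\phi'$ and $\phi''$ for $f_n$, of size $O(n)$ and independent of the weights, with $\pfp(\phi')\leq(\gamma/2+\zeta)\,n$ and $\pint(\phi'')\leq(\gamma+\zeta)\,n$.
\end{enumerate}
\end{theorem}

For the first part, take $m=8$ and let every increment be $1$. No two models of $f_n$ differ in just one variable. Every proof tree of $\phi$ is therefore a total assignment, and the proof trees correspond one-to-one with the models. Hence $\phi$ is confined to $\{0,2\}$, with $W_0(\phi)=u_0$ and $W(\phi)=u_0+u_2$. Meeting the target in the standard model implies $|\hat W(\phi)|\leq2|W(\phi)|$. Meeting it with intervals implies $\wid(\phi)\leq|W(\phi)|$. Almost surely no literal value is a dyadic rational. Lemmas~\ref{lemma:fp} and~\ref{lemma:interval} thus give
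\[
\pfp(\phi)\geq\frac12\log_2\frac{|u_0|}{|u_0+u_2|}-O(1),\qquad
\pint(\phi)\geq\log_2\frac{|u_0|}{|u_0+u_2|}.
\]
The right-hand sides depend on neither $\phi$ nor the scaling, and (\ref{eqn:gap}) gives the stated bounds.

For the second part, all estimates are homogeneous in each pair of weights, so we state them for unit scaling, where $H=1$. Let $\phi''=\kappa_0(X)\lor\kappa_2(X)$. By Lemma~\ref{lemma:counter} its radius is at most $\eps2^{o(n)}$, and its value has magnitude $2^{-\gamma n+o(n)}$. This proves the bound on $\pint$.

To halve the number of bits in the standard model, split $X$ into halves $X_1$ and $X_2$, and let
\[
\phi'=\bigvee_{r\in\Z_8}\kappa_r(X_1)\land\bigl(\kappa_{-r}(X_2)\lor\kappa_{2-r}(X_2)\bigr).
\]
Let $u$ and $v$ be the vectors of exact counter values for the halves, let $u+e$ and $v+e'$ be the computed vectors, and let $\mu=2^{-\gamma n/2}$. Suppress factors of $2^{o(n)}$. By (\ref{eqn:fourier}), (\ref{eqn:lln}), and Lemma~\ref{lemma:counter}, for all $r$,
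\[
|u_r|,|v_r|\leq1,\qquad |e_r|,|e'_r|\leq\eps,\qquad |u_r+u_{r+2}|,\,|v_r+v_{r+2}|\leq\mu.
\]
The exact result is the symmetric bilinear form $Q(u,v)=\sum_{r+r'\in\{0,2\}}u_rv_{r'}$. The errors in the counters change it by $Q(e,v)+Q(u,e')+Q(e,e')$, which is at most $\eps\mu+\eps^2$. The remaining roundings multiply each of eight terms, of magnitude at most $\mu+\eps$, by $1+O(\eps)$. They contribute no more than the same amount. Since $|Q(u,v)|=\mu^2$, the relative error is at most $\eps/\mu+(\eps/\mu)^2$. This proves the bound on $\pfp$ and completes the proof.

Consider what this means in practice. For weights uniform on $[-1,1]$, the ratio of the smaller magnitude to the larger is uniform on $[0,1]$, and so
\[
\gamma=\frac14\int_0^1\log_2\frac{(1+t^2)^2}{1+t^4}\,dt\approx0.1323.
\]
The hybrid evaluator of~\cite{bryant} tries intervals with up to 256 bits before resorting to rational arithmetic. For large $n$, its interval stages will fail on $f_n$ no matter which compiler is used. The leading term $\gamma n$ passes 256 before $n$ reaches 2000.

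For $\phi''$ we can also show that actual round-to-nearest arithmetic fails. Suppose $(C+3)\log_2n\leq p\leq(\gamma-\zeta)n$. By Lemmas~\ref{lemma:magnitude} and~\ref{lemma:counter}, with high probability the last addition has two $p$-bit arguments of magnitude $\Omega(n^{-2}H(X))$. Their sum is either zero or of magnitude $\Omega(\eps n^{-2}H(X))$, which is exponentially larger than the true count. Either way, no digit is correct.

\subsection{Random Rounding Errors}

The errors used in Lemma~\ref{lemma:fp} are carefully coordinated, while real rounding errors tend to fall in both directions. Replacing them with independent errors does not lower the threshold.

\begin{theorem}\label{thm:random}
Assume random signed weights and fix $\zeta>0$. Let $\phi$ be a d-DNNF formula for $f_n$ of size $s=2^{o(n)}$, chosen independently of the weights, and let $2+\log_2s\leq p\leq(\gamma/2-\zeta)n$. Let the errors $\delta_g$ be uniform on $[-\eps,\eps]$, independent of each other and of the weights. Then $|\hat W(\phi)-W(\phi)|>|W(\phi)|$ with high probability.
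\end{theorem}

Since all proof trees are total assignments, we may use unit scaling. Let $\pi(T)=\prod_{g\in T}(1+\delta_g)$, which lies in $[3/4,4/3]$ because $s\eps\leq1/4$. For $j\in\{-6,0,2\}$, let $P_j$ be the sum of $\pi(T)W(T)$ over the proof trees with $L(T)=j$. The proof has three steps.
\begin{enumerate}
\item \emph{$P_0$ is large with constant probability.} Fix the errors, and let $\Psi=\prod_x(b_x-ia_x)$, which has modulus $1$. Sign symmetry gives $\E[a_xb_x]=0$. A proof tree $T$ with $k$ positive literals therefore satisfies $\E[W(T)\Psi]=(-i)^k\,\E[W(T)^2]$, and the values of distinct proof trees are orthogonal. The trees contributing to $P_0$ are those with $k\equiv0\pmod 8$. Hence
\[
\E|P_0|\geq\E[P_0\Psi]\geq\frac34\sum_{L(T)=0}\E[W(T)^2],\qquad \E[P_0^2]\leq\frac{16}9.
\]
The sum is the probability that a binomial variable with parameters $n$ and $\E[a_x^2]\in(0,1)$ is divisible by $8$, which tends to $1/8$. By the Paley--Zygmund inequality, $|P_0|\geq1/24$ with probability bounded away from zero.

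\item \emph{$P_0$ is rarely small.} The variable $\ln|P_0|$ is square integrable by Lemma~\ref{lemma:smallball}. Given all pairs but one, it has the form $\text{const}+\ln|ya_x+zb_x|$ for a unit vector $(y,z)$, and so its conditional variance is at most $2K$ by (\ref{eqn:spread}). The Efron--Stein inequality~\cite{boucheron} bounds the variance by the sum of the expected conditional variances, giving $2Kn$. By Chebyshev's inequality and the first step, $\E\ln|P_0|\geq-O(\sqrt n)$. Using Chebyshev's inequality again, $|P_0|\geq\exp(-n^{2/3})$ with high probability, uniformly in the errors.

\item \emph{Few nearby error vectors succeed.} Let $\tau=\eps/(sn)$ and $z_k=1+k\tau$ for $1\leq k\leq\sqrt n$. Define error vectors $\delta^{(k)}$ by $1+\delta^{(k)}_g=(1+\delta_g)z_k^{c(g)}$. Under $\delta^{(k)}$, Equation~\ref{eqn:computed} gives the value $\sum_jP_jz_k^j$. Suppose three of these values have relative error at most $1$. Then (\ref{eqn:interpolate}) and (\ref{eqn:gap}) give
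\[
|P_0|=O\bigl(\tau^{-2}|W(\phi)|\bigr)\leq2^{-2\zeta n+o(n)}.
\]
By the second step, with high probability at most two of them do. Some fixed $k$ therefore succeeds with probability $o(1)$. Each coordinate of $\delta^{(k)}$ is uniform on an interval whose endpoints are within $O(k\tau)$ of $\pm\eps$. The total variation distance between $\delta^{(k)}$ and $\delta$ is thus $O(sk\tau/\eps)=O(n^{-1/2})$, and so $\delta$ also succeeds with probability $o(1)$.
\end{enumerate}

\section{Allowing One Negation}
\label{sect:negation}

When all variables are rescaled so that $a_x+b_x=1$, the complement of a formula $\psi$ can be evaluated as $1-W(\psi)$. We show that this one operation can remove a loss that no d-DNNF formula avoids.

Take disjoint sets $X_1$, $X_2$, $X_3$ of $n$ variables each, and let $(q_1,q_2,q_3)=(3,5,7)$. Let $\chi_j$ state that the number of true variables in $X_j$ is divisible by $q_j$. Define $\Eq_n$ to hold when $\chi_1$, $\chi_2$, and $\chi_3$ are all true or all false. This function also has an ordered decision diagram of constant width. Its complement is
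\begin{equation}
\psi=(\chi_1\land\neg\chi_2)\lor(\chi_2\land\neg\chi_3)\lor(\chi_3\land\neg\chi_1). \label{eqn:nae}
\end{equation}
The three terms are mutually exclusive. This is a familiar decomposition of the not-all-equal function, and it is also the basis of the size separation in~\cite{arenas}. Representing $\chi_j$ by $\kappa_0(X_j)$ and $\neg\chi_j$ by $\bigvee_{r\neq0}\kappa_r(X_j)$, with modulus $q_j$, makes $\psi$ a d-DNNF formula of size $O(n)$.

\begin{theorem}\label{thm:negation}
Assume random signed weights. With high probability, every d-DNNF formula $\phi$ for $\Eq_n$ has $\pfp(\phi)=\Omega(n)$ and $\pint(\phi)=\Omega(n)$, while evaluating $1-W(\psi)$ with rescaling achieves the target precision with $O(\log n)$ bits in both models.
\end{theorem}

Let $y_j=u_0(X_j)/Z_1(X_j)$ be the rescaled count of $\chi_j$. The smallest values of $|\real\omega|$ for the three moduli are $t_1=1/2$, $t_2=\cos(2\pi/5)$, and $t_3=\cos(3\pi/7)$, and these satisfy $1>t_1>t_2>t_3$. Lemma~\ref{lemma:magnitude} and (\ref{eqn:lln}) give $|y_j|=2^{\mu_jn+o(n)}$, where $\mu_j=\lambda(t_j)-\lambda(1)$ and $0<\mu_1<\mu_2<\mu_3$. The rescaled count of $\Eq_n$ is
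\begin{equation}
y_1y_2y_3+\prod_j(1-y_j)\;=\;1-\sum_jy_j+\sum_{j<k}y_jy_k\;=\;(1+o(1))\,y_2y_3. \label{eqn:eq}
\end{equation}

For the lower bound, take $m=105$ and give the variables of $X_1$, $X_2$, and $X_3$ the increments $70$, $21$, and $15$. Under the identification $\Z_{105}\cong\Z_3\times\Z_5\times\Z_7$, the residue of an assignment lists its three counts. The models are the assignments with residue in the set $\Omega$ of triples whose entries are all zero or all nonzero. Every nontrivial subgroup contains a subgroup of prime order, which is a coordinate axis. Each line parallel to an axis contains a triple with both zero and nonzero entries. Hence $\Omega$ is coset-free.

Extending a proof tree of $\phi$ with negative literals gives a model with the same residue, so $\phi$ is confined to $\Omega$. Changing one variable in a model of residue $0$ never gives a model. The proof trees of residue $0$ are therefore total assignments, and they correspond one-to-one with the models of $\chi_1\land\chi_2\land\chi_3$. By (\ref{eqn:eq}),
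\[
|W_0(\phi)|/|W(\phi)|=(1+o(1))\,|y_1|=2^{\mu_1n+o(n)}.
\]
Lemmas~\ref{lemma:fp} and~\ref{lemma:interval} now give both lower bounds, as in Theorem~\ref{thm:main}.

For the upper bound, let $H_j=H(X_j)$, computed from the rescaled values. By (\ref{eqn:fourier}) and (\ref{eqn:lln}), with high probability $1\leq H_1\leq H_2\leq H_3$ and $|u_r(X_j)|\leq H_j$ for all $r$ and $j$. For $\eps\leq n^{-C}$, Lemma~\ref{lemma:counter} shows that the nodes for $\chi_j$ and $\neg\chi_j$ have magnitude $O(H_j)$ and radius at most $\eps n^{O(1)}H_j$. Each term of (\ref{eqn:nae}) multiplies only two of these nodes, and so $1-W(\psi)$ has radius at most $\eps n^{O(1)}H_2H_3$. By Lemma~\ref{lemma:magnitude} and (\ref{eqn:eq}), its exact value has magnitude $\Omega(n^{-4}H_2H_3)$. Thus $O(\log n)$ bits suffice.

\section{Formulas of Small Treewidth}
\label{sect:treewidth}

In a counter, whether a node belongs to a proof tree depends on many variables. When it depends on only a few, random weights do prevent severe cancellation. The \emph{primal graph} of a CNF formula joins two variables when they occur in a common clause.

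\begin{theorem}\label{thm:treewidth}
Consider a satisfiable CNF formula over $n$ variables whose primal graph has treewidth $k$, with random signed weights on all variables. It has a d-DNNF formula $\phi$ of size $O(2^kn)$, independent of the weights, such that for each $\eta\in(0,1/2)$, with probability at least $1-\eta$,
\[
\pfp(\phi)\leq D\log_210+O\bigl(k+\log(n/\eta)\bigr).
\]
\end{theorem}

We use the standard construction by AND/OR search with caching~\cite{dechter}. An elimination order of width $k$ gives a rooted forest on the variables in which each clause lies along one root-to-leaf path. The \emph{context} of $x$ consists of its proper ancestors that share a clause with $x$ or with a descendant of $x$, and it has at most $k$ elements. For each assignment $\sigma$ to the context of $x$, define
\[
\phi_{x,\sigma}=\bigvee_{\ell\in\{x,\obar{x}\}}\Bigl(\ell\land\bigwedge_{y\text{ child of }x}\phi_{y,\,\sigma\cup\{\ell\}}\Bigr),
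\]
restricting each assignment to the relevant context. Omit a disjunct if it uses an unsatisfiable subformula, or if $\sigma\cup\{\ell\}$ falsifies a clause whose deepest variable is $x$. Let $\phi$ be the conjunction over the roots of the forest. It is a smooth d-DNNF formula of size $s=O(2^kn)$.

Each node has a defining assignment of at most $k+1$ literals. This is $\sigma$ for the disjunction above, $\sigma\cup\{\ell\}$ for the conjunctions within a disjunct, $\{\ell\}$ for a literal, and empty for the conjunctions at the top. If $g$ lies below $h$, then a proof tree of $h$ contains $g$ exactly when it is consistent with the defining assignment of $g$.

Let $S(g,h)$ be the total value of the proof trees of $h$ that contain $g$. Use unit scaling, and condition on all weights except those of the variables of $h$ that occur in the defining assignment of $g$. Then $W(h)$ is a form as in Lemma~\ref{lemma:smallball}, and $S(g,h)$ is one of its coefficients times a number of magnitude at most $1$. By a union bound over the pairs of nodes, with probability at least $1-\eta$ we have $W(h)\neq0$ and
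\[
|S(g,h)|\leq M\,|W(h)|\quad\text{for all } g \text{ and } h,\qquad\text{where } M=\bigl(s^2(1+K)^{k+1}/\eta\bigr)^2.
\]

We now use the usual expansion of the total error into local contributions~\cite{linnainmaa}, keeping the higher-order terms. Let $e_g=(\hat W(g)-W(g))/W(g)$, and write $e_g=e^\circ_g+r_g$. Here $e^\circ_g$ is $0$ for a literal, $e_{g_1}+e_{g_2}$ for a conjunction, and $(W(g_1)e_{g_1}+W(g_2)e_{g_2})/W(g)$ for a disjunction. Unfolding these definitions gives the exact identity
\[
W(h)\,e^\circ_h=\sum_{g\text{ strictly below }h}S(g,h)\,r_g.
\]
Suppose $\eps\leq1/(20s^2M^2)$, and let $E=3sM\eps$, so that $E\leq3/20$ and $E^2\leq\eps/2$. We show by induction that $|r_h|\leq3\eps$ and $|e_h|\leq E$. The identity and the hypothesis give $|e^\circ_h|\leq E-3\eps$, so it suffices to bound $r_h$.
\begin{enumerate}
\item For a literal, $r_h=\delta_h$.
\item For a disjunction, $r_h=\delta_h(1+e^\circ_h)$, which has magnitude at most $\eps(1+E)$.
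\item For a conjunction, $r_h=e_{h_1}e_{h_2}+\delta_h(1+e_{h_1})(1+e_{h_2})$, which has magnitude at most $E^2+\eps(1+E)^2$.
\end{enumerate}
Each of these is at most $3\eps$. The target is met once we also have $E\leq10^{-D}$, and the theorem follows.

The requirement that \emph{all} variables have random weights matters. The function $f_n$ has a CNF encoding of constant treewidth in which auxiliary variables of unit weight hold the running count. Giving those variables increment $0$, the proof of Theorem~\ref{thm:main} shows that every d-DNNF formula for this encoding still has $\pfp\geq(\gamma/2-o(1))n$ with high probability.

\section{Conclusions}
\label{sect:conclusion}

Random signed weights make a weighted count well conditioned, and for formulas of small treewidth they also make its evaluation accurate. They do not do so in general. A counter modulo eight forces every d-DNNF formula to carry linearly many bits, both in the standard model and with intervals, so the remedy must come from outside the d-DNNF language. For one function, a single negation is enough.

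Two limitations remain. Our weights are continuous, whereas benchmarks use short decimal numbers, although Lemmas~\ref{lemma:fp} and~\ref{lemma:interval} make no distributional assumption and can be applied to any given assignment that meets their hypotheses. In addition, we have proved that deterministic round-to-nearest arithmetic fails only for the formula $\kappa_0\lor\kappa_2$. We expect it to fail for every d-DNNF formula for $f_n$ that is fixed in advance, but we have not proved this.

\end{document}
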